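\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\EQ}{Eq.~}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Meeting Order of Two Random Walks Determines Oscillation Regularity in Monotonically Coupled Cell Networks}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Coupled pacemaker cells keep better time than isolated ones. The standard theory of this effect on general networks linearizes the dynamics and therefore needs weak noise. We give an exact theory for phase oscillators with independent additive white noise and monotone coupling. Monotone means that the speed of a cell increases with the unwrapped phase lead of each input, with a slope between two positive constants; this excludes phase slips. The noise may have any strength. The network may be directed and heterogeneous, provided that some cell influences all the others.

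We show that the phase variance of a cell is determined by two random walks that follow the links backward in time. It grows at the expected noise strength of the cell where the walks first meet, counted with a sign that records which walk arrived last. Consequently, the actual cycle-to-cycle period of every cell is no more variable, in the convex order, than that of an isolated cell with the same mean frequency and the strongest noise in the network.

For equal noise strengths we obtain three further results. The phase variance is strictly reduced unless the cell is fed by at most a single feedforward chain. With reciprocal links, the reduction predicted by linear theory for the least precise cell survives, up to a constant factor and an error controlled by the asymmetry of the coupling. On uniformly biased rings of identical cells, the phase profile has roughness exponent $1/2$, although its stationary distribution is generally unknown.

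\section*{Author Summary}
The heart and the circadian clock build a precise rhythm from imprecise cells. Coupling lets a cell correct its own errors, but it also passes on the errors of other cells. In a nonlinear network with one-way links and feedback loops, it is not obvious which effect wins. We answer this question for models in which a cell is pulled harder the further it falls behind its inputs. If all cells are equally noisy, no wiring of this kind makes a cell less regular than it would be alone at the same frequency. The size of the benefit has a simple description. Trace the causes of two successive beats backward through the network until the two trails join. The benefit is set by how often they join in reversed order.

\section*{Introduction}
Clusters of heart cells beat more regularly as they grow \cite{clay79}, and circadian rhythms are thought to owe their precision to a similar pooling of unreliable components \cite{enright80}. This effect is known as the collective enhancement of temporal precision. Early analytical work concentrated on particular architectures, such as pairs and globally coupled populations \cite{needleman01,ly10}.

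Kori, Kawamura, and Masuda treated general networks of phase oscillators \cite{kori12}, building on their study of long-time phase diffusion \cite{masuda10}. They expressed the precision of a cell through the spectrum of the network and found that it saturates beyond a crossover size. Their derivation makes two approximations. It linearizes the dynamics around a locked state, and it replaces the variance of the period by the rescaled variance of the phase gained during one mean period. On the basis of simulations, they expected their conclusions to hold for strong noise as well.

Nonlinearity matters even for weak noise when the network is large. Oscillator lattices then show Kardar--Parisi--Zhang (KPZ) scaling, which linear theory misses \cite{kardar86,lauter17,gutierrez24}, and this changes their temporal coherence \cite{amelio23}. Two classical tools give exact nonlinear results. For reversible dynamics there is the random walk representation of Helffer and Sj\"ostrand \cite{helffer94,naddaf97,giacomin01}. For one-way chains there are Brownian versions of Burke's theorem \cite{oconnell01,landon23}. Both start from an explicit stationary distribution, which a general directed network does not have.

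In this paper, we derive an exact formula for the phase variance that needs neither linearization nor the stationary distribution. Our main assumption is that the coupling is monotone in the unwrapped phases. The formula yields a sharp universal bound on the variability of the actual first-passage periods. We then use it to bound the phase variance in nearly reciprocal networks and in biased rings.

The proof applies Price's Gaussian differentiation formula \cite{price58} to time shifts of the noise, and then exchanges two random walks after they meet. The closest earlier idea is that of Gu and Quastel \cite{gu24}. They combined Gaussian integration by parts with a cancellation between two polymer paths to rederive the invariant measure of the KPZ equation. We use time translation, which is available on every network, and we do not need a Cole--Hopf transformation.

\section*{Results}

\subsection*{Model}
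We consider $N$ cells with unwrapped phases $\phi_i\in\mathbb R$ that obey
\begin{equation}
 d\phi_i=b_i(\phi)\,dt+\sqrt{D_i}\,dB_i ,
 \label{model}
\end{equation}
where the $B_i$ are independent Brownian motions and $D_i\ge0$. We write $D=\max_iD_i$. The effective coupling weights are $w_{ij}(\phi)=\partial b_i/\partial\phi_j$ for $i\ne j$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The drift $b$ is $C^1$ and is unchanged when the same constant is added to all phases.
\item[(A2)] Each $w_{ij}$ either vanishes identically or lies between two positive constants. In the second case, we call $j$ an input of $i$.
\item[(A3)] Some cell, called the root, can be reached from every cell by repeatedly passing to an input.
\end{itemize}
The main example is
\begin{equation}
 b_i(\phi)=\omega_i+\kappa\sum_{j}A_{ij}f_{ij}(\phi_j-\phi_i),
 \label{pairwise}
\end{equation}
with arbitrary frequencies $\omega_i$, weights $A_{ij}\ge0$, and derivatives $f_{ij}'$ between positive constants.

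A periodic coupling function does not satisfy (A2) globally. Suppose, however, that a periodic model has a locked state in which the slope on every link is positive, which is the usual sufficient condition for stability \cite{ermentrout92}. Keep each $f_{ij}$ on a compact interval of positive slope around the locked phase difference, and extend it linearly outside. The resulting slip-free model satisfies (A2). It has the same trajectories as the periodic model until a phase difference first leaves its interval.

Under (A1)--(A3), the differences $\phi_i(t)-\phi_j(s)$ have a stationary version that attracts all solutions (see {\bf Methods}). All results refer to this version. The cells share a mean frequency $\Omega$, and for $\Omega>0$ the mean period is $\tau=2\pi/\Omega$. When $D_i=D>0$ for all $i$, we define
\begin{equation}
 \mu_i(t)=\frac{\var[\phi_i(t)-\phi_i(0)]}{Dt}.
\end{equation}
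The scaling factor of \cite{kori12} is $\mu_i(\tau)$. It equals $1$ for an isolated cell.

\subsection*{Theory}

\subsubsection*{Phase variance is given by the meeting order of two lineages}
Fix a trajectory of the network. A \emph{lineage} is a random walk on the cells that runs backward in time and, at time $u$, jumps from $i$ to $j$ at rate $w_{ij}(\phi(u))$. Its distribution describes how earlier perturbations affect the cell in which it was born.

Let $\zeta$ and $\zeta'$ be probability vectors, and let $t>0$. Given the trajectory, we run two independent lineages. The \emph{leader} is born at time $t$ in a cell drawn from $\zeta$. The \emph{follower} is born at time $0$ in a cell drawn from $\zeta'$. The leader therefore has a head start of length $t$.

By (A2) and (A3), the two eventually occupy the same cell. Let $m$ be the cell where this first happens. Set $\epsilon=+1$ if the follower arrives there last, by a jump or by birth, and $\epsilon=-1$ if the leader does. Define
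\begin{equation}
 S(t)=\E[\,\epsilon D_m\mid\phi\,].
 \label{S}
\end{equation}

\begin{theorem}\label{thm:formula}
Assume (A1)--(A3), and let $Y(t)=\zeta\cdot\phi(t)-\zeta'\cdot\phi(0)-\Omega t$. For every $C^2$ function $\psi$ with bounded $\psi''$ and every $t\ge0$,
\begin{equation}
 \E[\psi(Y(t))]=\E[\psi(Y(0))]+\frac12\int_0^t\E[\psi''(Y(s))\,S(s)]\,ds .
 \label{main}
\end{equation}
In particular,
\begin{equation}
 \var[Y(t)]=\var[Y(0)]+\int_0^t\E[S(s)]\,ds .
 \label{variance}
\end{equation}
\end{theorem}

For equal noise strengths, with both lineages born in cell $i$, this reads
\begin{equation}
 \mu_i(\tau)=1-\frac2\tau\int_0^\tau
 \Prob(\mbox{the leader with head start $t$ arrives last})\,dt .
 \label{mu}
\end{equation}
Taking $\zeta=\zeta'$ uniform on a set of cells gives the same formula for the mean phase of an ensemble.

\subsubsection*{No cell is less regular than an isolated cell with the strongest noise}
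Let $\Phi=\zeta\cdot\phi$ be the phase of a cell or the mean phase of an ensemble. For $\Omega>0$, its beats are the first passage times $t^{(k)}=\inf\{t:\Phi(t)\ge2k\pi\}$. We choose $\Phi(0)$ uniformly in $[0,2\pi)$ and independently of the noise, so that the beats form a stationary point process. The \emph{cycle-to-cycle period} $\Delta t$ is a typical interval $t^{(k)}-t^{(k-1)}$ of this process, that is, an interval under its Palm distribution. Its mean is $\tau$.

\begin{theorem}\label{thm:ceiling}
Assume (A1)--(A3). Let $\Phi_0(t)=\Omega t+\sqrt D\,B(t)$ be the phase of an isolated cell, where $D=\max_iD_i$.
\begin{itemize}
\item[(a)] For every convex $\psi$ and every $t\ge0$,
$\E[\psi(\Phi(t)-\Phi(0))]\le\E[\psi(\Phi_0(t))]$.
\item[(b)] Let $\Omega>0$, and let $T$ be the first passage time of $\Phi_0$ to $2\pi$. Then $\E[\psi(\Delta t)]\le\E[\psi(T)]$ for every convex $\psi$. In particular, the coefficient of variation satisfies
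\begin{equation}
 {\rm CV}=\frac{{\rm std}[\Delta t]}{\tau}\le\frac{\sqrt{D\tau}}{2\pi}.
 \label{cv}
\end{equation}
\item[(c)] Let $D_j=D>0$ for all $j$, and let $t>0$. Then $\mu_i(t)=1$ if there are cells $i=i_0,i_1,\ldots,i_n$, $n\ge0$, such that $i_{k+1}$ is the only input of $i_k$ and $i_n$ has no input. In every other case $\mu_i(t)<1$.
\end{itemize}
\end{theorem}

Part (b) uses neither of the two approximations of \cite{kori12}. It is sharp, because an isolated cell attains equality. It also controls the higher moments of the period, and hence the frequency of long pauses.

\subsubsection*{The linear enhancement survives when coupling is nearly reciprocal}
Suppose that $\bar w_{ij}=(w_{ij}+w_{ji})/2$ satisfies, for all $\phi$ and all $i\neq j$,
\begin{equation}
 |w_{ij}-w_{ji}|\le2\eta\,\bar w_{ij},\qquad
 \bar w_{ij}\ge c_{ij},\qquad
 \sum_{k\ne i}\bar w_{ik}\le R ,
 \label{reciprocal}
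\end{equation}
with constants $c_{ij}=c_{ji}\ge0$. The number $\eta$ measures the asymmetry. Let $L$ be the Laplacian with weights $c_{ij}$. The spectral formula of \cite{kori12} for this Laplacian is
\begin{equation}
 \mu_j^{\rm lin}(t)=\frac1t\int_0^t(e^{-sL})_{jj}\,ds .
\end{equation}

\begin{theorem}\label{thm:reciprocal}
Assume (A1)--(A3), \EQ\eqref{reciprocal}, and $D_j=D>0$ for all $j$. For every cell $i$ and every $t>0$,
\begin{equation}
 \mu_i(t)\le\eta+11\max_j\mu_j^{\rm lin}(t_*),\qquad
 t_*=\min\Bigl\{t,\frac1{2\eta^2R}\Bigr\}.
 \label{enhancement}
\end{equation}
\end{theorem}

The bound does not involve the noise strength or the intrinsic frequencies. For example, take all-to-all coupling in \EQ\eqref{pairwise}, with $A_{ij}=1/N$ and $1\le f_{ij}'\le\Lambda$. Then $\mu_j^{\rm lin}(t)\le1/N+1/(\kappa t)$, so
\[
 \mu_i(\tau)\le\eta+22\Lambda\eta^2+11\Bigl(\frac1N+\frac1{\kappa\tau}\Bigr).
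\]
The last two terms are those that produce the crossover in linear theory.

\subsection*{Examples}

{\em Two linearly coupled cells.}
Let $w_{12}=\kappa p$, $w_{21}=\kappa(1-p)$, and $D_1=D_2$. A leader born in cell 1 is in cell 2 at time $0$ with probability $p(1-e^{-\kappa t})$. It then jumps before the follower with probability $1-p$. Equation~\eqref{mu} gives
\[
 \mu_1(\tau)=1-2p(1-p)\Bigl(1-\frac{1-e^{-\kappa\tau}}{\kappa\tau}\Bigr),
\]
which agrees with the eigenvector calculation in \cite{kori12}.

{\em Reciprocal networks.}
If $w_{ij}=w_{ji}$ and the noise strengths are equal, a meeting by a jump has either sign with equal probability. Only meetings at birth contribute, so $\mu_i(\tau)$ is the time-averaged return probability of one lineage. This is the Helffer--Sj\"ostrand representation \cite{helffer94,giacomin01}. Theorem~\ref{thm:formula} supplies the term that appears when reciprocity fails.

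{\em Biased rings.}
Consider $N\ge3$ identical cells on a ring, with noise strength $D>0$ and
\begin{equation}
\begin{gathered}
 b_i=\omega+F_+(\phi_{i+1}-\phi_i)+F_-(\phi_{i-1}-\phi_i),\\
 \kappa\le F_+'\le\Lambda\kappa,\qquad 0\le F_-'\le\theta\kappa,\qquad\theta<1 .
\end{gathered}
 \label{ring}
\end{equation}
A rotating wave with phase lag $\rho$ on an undirected ring leads to such a model when $f'(\rho)>f'(-\rho)>0$. One subtracts the wave profile and takes the slip-free extension from small intervals.

\begin{theorem}\label{thm:ring}
Assume (A1), (A2), and \EQ\eqref{ring}, and let $\beta=(1-\theta)/(1+\theta)$. There are constants $c,C>0$, depending only on $\theta$ and $\Lambda$, such that
\begin{align}
 &\mu_i(t)\ge\beta/4 &&\mbox{for } C\le\kappa t\le cN, \label{floor}\\
 &c\,\frac{Dr}\kappa\le\var[\phi_{i+r}-\phi_i]\le C\,\frac{Dr}\kappa
 &&\mbox{for } 1\le r\le cN. \label{rough}
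\end{align}
\end{theorem}

By \EQ\eqref{floor}, asymmetry can produce a floor that strong coupling does not remove in long rings. Equation~\eqref{rough} gives the roughness exponent $1/2$ predicted by KPZ theory. The rigorous studies \cite{diehl17,landon23} of nonlinear asymmetric chains use couplings whose stationary distribution has product form. Here $F_+$ and $F_-$ need not be related beyond the bounds in \EQ\eqref{ring}.

\subsubsection*{Mechanism of the bound}
A perturbation far upstream changes $\phi_i(t)$ and $\phi_i(0)$ by slightly different amounts. The variance collects such contributions from every cell and from the whole past, so it could conceivably grow with the size of the network. Time translation converts their sum into a signed count of encounters between two lineages. After the first encounter the lineages are interchangeable, and all later encounters cancel on average. Only one encounter remains, however large the network is.

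\section*{Discussion}
Equation~\eqref{mu} identifies the source of collective enhancement in monotone networks. The phase variance of a cell is reduced to the extent that its two lineages can meet in reversed order. Feedback and parallel pathways both allow this. A single feedforward chain does not, whatever its length and nonlinearity, in agreement with the Burke property \cite{oconnell01,landon23}.

Theorem~\ref{thm:ceiling} also gives a test that requires no knowledge of the wiring. Within our model, a measured coefficient of variation implies $\max_iD_i\ge(2\pi\,{\rm CV})^2/\tau$. A violation would point to effects outside the model, such as repulsive coupling, phase slips, or correlated noise.

Monotonicity cannot simply be dropped. Suppose that one cell drives another through a sine function at the edge of locking. Their phase difference is then a particle in a critically tilted periodic potential, and its diffusion constant exceeds $D$ by an arbitrarily large factor as $D\to0$ \cite{reimann01}. For periodic coupling, our theorems concern the slip-free extension only. They also exclude amplitude fluctuations and coupling that depends on the absolute phase, which is known to affect period variability \cite{mori13}.

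Theorems~\ref{thm:formula}, \ref{thm:reciprocal}, and~\ref{thm:ring} concern phase fluctuations; for the actual periods we have proved only the bound in Theorem~\ref{thm:ceiling}(b). In addition, the jump rates of the lineages depend on the trajectory, so evaluating \EQ\eqref{mu} can still be difficult. An interesting case that we leave open is the in-phase state of an undirected lattice with non-odd coupling, where the local asymmetries average to zero.

\section*{Methods}
We regard two-sided Brownian motions $B_j$ as a white noise on $\mathcal H=L^2(\mathbb R;\mathbb R^N)$. We write $\nabla$ for the Malliavin derivative and $\mathbb D^{1,2}$ for its domain. We use its closedness, the chain rule, the Wiener chaos expansion, and the Poincar\'e inequality $\var[F]\le\E\|\nabla F\|^2$ \cite{nualart06}. The map $\vartheta_r$ shifts the noise by time $r$.

For a point $a=(i,t)$, let $\phi(a)=\phi_i(t)$. Let the row vector $p^a(u)$ be the distribution at time $u\le t$ of the lineage born at $a$, given the trajectory, and set $p^a(u)=0$ for $u>t$. Let $Q(u)$ be the matrix with off-diagonal entries $w_{ij}(\phi(u))$ and zero row sums. By (A1), it is the Jacobian of $b$. Thus $-\partial_up^a=p^aQ$ for $u<t$, and solutions of $\dot y=Qy$ satisfy $y_i(t)=p^a(u)\cdot y(u)$.

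\subsection*{Stationary state}
For any time-dependent rates obeying the bounds in (A2), a lineage is at the root after one time unit with probability bounded away from zero. Doeblin's argument gives, for $a=(i,t)$ and $a'=(j,s)$,
\begin{equation}
 |p^a(u)-p^{a'}(u)|_1\le Ce^{-c(t\wedge s-u)},\qquad u\le t\wedge s .
 \label{doeblin}
\end{equation}
These constants depend on the network. We use them only to justify limits.

\begin{lemma}\label{lem:stationary}
Let $\phi^T$ solve \EQ\eqref{model} with $\phi^T(-T)=0$. As $T\to\infty$, the differences $\phi^T(a)-\phi^T(a')$ converge in $L^2$. The limits $\phi(a)-\phi(a')$ belong to $\mathbb D^{1,2}$, composition with $\vartheta_r$ shifts both times by $r$, and
\begin{equation}
 \nabla_{j,u}[\phi(a)-\phi(a')]=\sqrt{D_j}\,\bigl(p_j^a(u)-p_j^{a'}(u)\bigr).
 \label{gradient}
\end{equation}
\end{lemma}

\begin{proof}
The difference of two solutions with the same noise solves $\dot y=\hat Qy$, where $\hat Q$ is the Jacobian averaged along the segment between them. Its rates obey (A2). Hence, by \EQ\eqref{doeblin}, $y(a)-y(a')$ is exponentially small in the time elapsed since the initial condition.

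Apply this to $y=\phi^{T'}-\phi^T$ with $T\le T'\le T+1$. Since $y(-T)$ is bounded in $L^2$, we obtain convergence, locally uniformly in the two times. The shift property follows from the construction, and the same estimate shows that the limit attracts all solutions.

For $\phi^T$, \EQ\eqref{gradient} holds for $u>-T$ by the linearized equation, and the derivative vanishes for $u<-T$. The rates along $\phi^T$ converge locally uniformly in probability. By \EQ\eqref{doeblin} and dominated convergence, the derivatives converge in $L^2$. Closedness of $\nabla$ completes the proof.
\end{proof}

Since $\phi_i-\phi_j$ is stationary and integrable, $\Omega=\E[b_i]$ does not depend on $i$.

\subsection*{Time shifts of the noise}
The next lemma is a form of Price's formula \cite{price58}.

\begin{lemma}\label{lem:shift}
Let $F,G\in\mathbb D^{1,2}$, and suppose that $\nabla F$ has a weak time derivative with $\E\|\partial_u\nabla F\|^2<\infty$. Then
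\[
 \frac d{dr}\E[(F\circ\vartheta_r)\,G]\Big|_{r=0}=-\E\langle\partial_u\nabla F,\nabla G\rangle_{\mathcal H}.
\]
\end{lemma}

\begin{proof}
Let $f_n$ and $g_n$ be the symmetric chaos kernels of $F$ and $G$, and let $U_rh=h(\cdot-r)$. Then
\[
 \E[(F\circ\vartheta_r)G]=\sum_nn!\,\langle U_r^{\otimes n}f_n,g_n\rangle .
\]
Write $\partial_1$ for the derivative in the first time variable. The hypotheses give $\sum_nn\,n!\|\partial_1f_n\|^2<\infty$ and $\sum_nn\,n!\|g_n\|^2<\infty$. By symmetry, the $n$th term has derivative $-n\,n!\langle U_r^{\otimes n}\partial_1f_n,g_n\rangle$. These derivatives are summable uniformly in $r$ by the Cauchy--Schwarz inequality. At $r=0$, their sum is the chaos expansion of the stated right-hand side.
\end{proof}

\subsection*{Exchange of two lineages}
For points $a,a'$ with different times, define $S(a,a')$ as in \EQ\eqref{S}, with $\epsilon=+1$ when the lineage born at $a'$ arrives last. Then
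\[
 S(a,a')=-S(a',a),\qquad |S(a,a')|\le D .
\]
Because the rates are bounded, $S$ is continuous in the two birth times wherever they differ. We extend $p^a$ linearly, and $S$ bilinearly, to signed measures of birth points. We write $\langle x,y\rangle_D=\sum_jD_jx_jy_j$.

\begin{lemma}\label{lem:exchange}
Let $\alpha=\zeta\otimes h(t)\,dt$, where $h$ is smooth, compactly supported, and has integral zero. For every point $a'$,
\[
 \int\langle\partial_up^\alpha(u),p^{a'}(u)\rangle_D\,du=\tfrac12S(\alpha,a').
\]
\end{lemma}

\begin{proof}
Let $a=(i,t)$ and $a'=(j,s)$ with $t\ne s$, and let $u_0<t\wedge s$. Define
\[
 I(a,a')=\mathbf 1_{t<s}\,D_i\,p_i^{a'}(t)+\int_{u_0}^{t\wedge s}\langle p^aQ,p^{a'}\rangle_D\,du .
\]
The product rule gives
\begin{equation}
 I(a,a')+I(a',a)=\langle p^a(u_0),p^{a'}(u_0)\rangle_D .
 \label{sym}
\end{equation}

Next, let $X$ and $X'$ be the two lineages, and let $\mathbf E$ denote expectation given the trajectory. The diagonal entries of $Q$ cancel in the difference
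\[
 \langle p^aQ,p^{a'}\rangle_D-\langle p^{a'}Q,p^a\rangle_D=\mathbf E[g_u(X_u,X_u')],
\]
where $g_u(k,l)=w_{kl}D_l-w_{lk}D_k$ for $k\ne l$ and $g_u(k,k)=0$. The function $g_u$ is antisymmetric. By the strong Markov property, the pair $(X,X')$ is exchangeable after its first meeting, so the times after that meeting contribute zero.

Before the meeting, $w_{XX'}$ is the rate at which $X$ jumps onto $X'$, and the meeting cell is then $X'$. The expected integral of $w_{XX'}D_{X'}$ is therefore the expectation of $D_m$ on the event that the first meeting occurs in this way. The same holds with the roles reversed. The first term of $I$ accounts for meetings at birth. Thus
\begin{equation}
 I(a,a')-I(a',a)\longrightarrow-S(a,a')\qquad(u_0\to-\infty),
 \label{antisym}
\end{equation}
and the left-hand side is bounded by $D$.

Finally, $-\partial_up^\alpha=h\zeta+p^\alpha Q$. For $u_0$ below $s$ and below the support of $h$, this gives
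\[
 -\int_{u_0}^\infty\langle\partial_up^\alpha,p^{a'}\rangle_D\,du=\int I(a,a')\,\alpha(da).
\]
Since $\alpha$ has total mass zero, $p^\alpha(u_0)\to0$ by \EQ\eqref{doeblin}. Adding Eqs.~\eqref{sym} and \eqref{antisym} and integrating against $\alpha$ proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:formula}}
Let $\Phi=\zeta\cdot\phi$, and write $\int h\,d\Phi=-\int h'\Phi\,du$ for smooth, compactly supported $h$. Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]$, and let $\chi_t=\chi(\cdot-t)$. Set
\[
 \alpha_t=\zeta\otimes\chi_t\,du,\qquad\alpha'=\zeta'\otimes\chi\,du,\qquad\gamma=\alpha_t-\alpha',
\]
and define $Y^\delta(t)=\int\phi\,d\gamma-\Omega t$. Fix $t$ and let $G=\psi'(Y^\delta(t))$. By Lemma~\ref{lem:stationary},
\[
 \nabla_{j,u}G=\psi''(Y^\delta(t))\sqrt{D_j}\,p_j^\gamma(u).
\]

Let $h$ and $\alpha$ be as in Lemma~\ref{lem:exchange}, and take $F=\int h\Phi\,du$. Both $p^\alpha$ and $\partial_up^\alpha$ are bounded by a deterministic, exponentially decaying function, so Lemma~\ref{lem:shift} applies. The derivative of $F\circ\vartheta_r$ at $r=0$ is $\int h\,d\Phi$. Lemmas~\ref{lem:shift} and~\ref{lem:exchange} give
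\begin{equation}
 \E\Bigl[G\int h\,d\Phi\Bigr]=-\tfrac12\E[\psi''(Y^\delta(t))\,S(\alpha,\gamma)].
 \label{ibp}
\end{equation}

Choose $h=\chi_t-\chi_{-n}$ and let $n\to\infty$. The variable $\int\chi_{-n}\,d\Phi$ has mean $\Omega$, is bounded in $L^2$, and depends only on the noise before time $-n+\delta$. The conditional expectation of $G$ given that noise converges to $\E[G]$ in $L^2$. Hence $\E[G\int\chi_{-n}\,d\Phi]\to\Omega\,\E[G]$.

If a point $a$ has a time $u$ below the support of $\gamma$, the Markov property gives $|S(a,\gamma)|\le D|p^\gamma(u)|_1$. Therefore $S(\alpha_{-n},\gamma)\to0$ by \EQ\eqref{doeblin}. Antisymmetry gives $S(\alpha_t,\alpha_t)=0$. Equation~\eqref{ibp} thus becomes
\[
 \frac d{dt}\E[\psi(Y^\delta(t))]
 =\E\Bigl[G\Bigl(\int\chi_t\,d\Phi-\Omega\Bigr)\Bigr]
 =\tfrac12\E[\psi''(Y^\delta(t))\,S(\alpha_t,\alpha')].
\]
Integrate in $t$ and let $\delta\to0$. We have $Y^\delta(t)\to Y(t)$ in $L^2$, and $S(\alpha_t,\alpha')\to S(t)$ boundedly for $t>0$. This proves \EQ\eqref{main}. Since $\E[Y(t)]$ is constant, the choice $\psi(y)=y^2$ gives \EQ\eqref{variance}. \qed

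\subsection*{Proof of Theorem~\ref{thm:ceiling}}
{\em Part (a).}
Take $\zeta'=\zeta$, so that $Y(0)=0$. Since $S\le D$, Theorem~\ref{thm:formula} gives
\begin{equation}
 \E[\psi(Y(t))]-\E[\psi(Y(s))]\le\frac D2\int_s^t\E[\psi''(Y(u))]\,du,\qquad0\le s\le t,
 \label{sub}
\end{equation}
for smooth, convex, Lipschitz $\psi$ with bounded $\psi''$.

Let $v(t,y)=\E[(y-Y(t))_+]$, which is uniformly continuous. Mollify $v$ in $y$ and forward in $t$. By \EQ\eqref{sub}, the resulting function $\tilde v$ satisfies $\partial_t\tilde v\le(D/2)\partial_y^2\tilde v$, and $|\partial_y\tilde v|\le1$. By It\^o's formula, $\tilde v(t-s,y-\sqrt D\,B(s))$ is a submartingale in $s$. Removing the mollification, we obtain
\begin{equation}
 v(t,y)\le\E\bigl[v(t-\sigma,\,y-\sqrt D\,B(\sigma))\bigr]
 \label{stop}
\end{equation}
for every stopping time $\sigma\le t$ of $B$.

The choice $\sigma=t$ gives $\E[(y-Y(t))_+]\le\E[(y-\sqrt D\,B(t))_+]$ for all $y$. For variables with equal means, this is equivalent to the convex order \cite{shaked07}, which proves (a).

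In particular, $\E[Y(t)^4]\le3D^2t^2$. Stationarity and dyadic chaining give
\begin{equation}
 \Bigl\|\sup_{|s|\le t}|\Phi(s)-\Phi(0)-\Omega s|\Bigr\|_4
 \le C\sum_{k\ge0}2^{k/4}\sqrt{Dt\,2^{-k}}\le C'\sqrt{Dt},
 \label{maximal}
\end{equation}
with absolute constants.

{\em Part (b).}
Let $M(t)=\sup_{s\le t}\Phi(s)$. Applying \EQ\eqref{maximal} on the time intervals $[-2^{k+1},-2^k]$ shows that
\[
 \E[M-\Phi]\le C\sqrt D+C\sum_{k\ge0}\frac{D^24^k}{(\Omega2^k)^3}<\infty .
\]
We first show that \EQ\eqref{sub} also holds for $Y^M(t)=M(t)-M(0)-\Omega t$.

Add a noiseless cell $Z$ to the network, with $\dot Z=g_n(\Phi-Z)$. Choose $g_n\in C^1$ such that $1/n\le g_n'\le n$, $g_n(x)=x/n$ for $x\le0$, and $g_n(x)\ge nx-1$ for $x\geq0$. The enlarged network satisfies (A1)--(A3) and has the same $\Omega$ and $D$. Hence $Z(t)-Z(0)-\Omega t$ satisfies \EQ\eqref{sub} and has variance at most $Dt$.

We claim that $Z(t)\to M(t)$ in probability as $n\to\infty$. The cell $Z$ does not increase while $Z\ge\Phi$, and $Z(s)\to-\infty$ in probability as $s\to-\infty$. Therefore $Z\le M$. Stationarity gives $\E[g_n(\Phi-Z)]=\Omega$, so
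\[
 n\,\E[(\Phi-Z)_+]\le\Omega+1+\E[M-\Phi]/n .
\]
For each fixed $s\le t$, it follows that
\[
 Z(t)\ge Z(s)-\frac1n\int_s^t(M-\Phi)\,du\ge\Phi(s)-o(1)
\]
in probability. Taking finite subsets of a dense set of times $s$ proves the claim. By the variance bound, the increments of $Z$ converge in $L^1$. Thus \EQ\eqref{sub}, and with it \EQ\eqref{stop}, holds for $Y^M$.

Apply \EQ\eqref{stop} to $Y^M$ with $y=2\pi-\Omega t$ and $\sigma=t\wedge T$. If $T\le t$, the integrand is $\E[(M(0)-M(t'))_+]$ at $t'=t-T$, which is zero because $M$ is nondecreasing. If $T>t$, the integrand is $2\pi-\Phi_0(t)$. Optional stopping and $\E[T]=2\pi/\Omega$ give
\begin{equation}
 \E[(2\pi-M(t)+M(0))_+]\le\E[2\pi-\Phi_0(t\wedge T)]=\Omega\,\E[(T-t)_+].
 \label{stoploss}
\end{equation}

There is no beat in $(0,t]$ exactly when $(M(0),M(t)]$ contains no multiple of $2\pi$. Since the global phase is uniform, this event has probability $\E[(2\pi-M(t)+M(0))_+]/2\pi$. For a stationary simple point process with mean interval $\tau$, the Palm--Khinchin formula states that the same probability equals $\E[(\Delta t-t)_+]/\tau$ \cite{daley03}. Equation~\eqref{stoploss} therefore reads
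\[
 \E[(\Delta t-t)_+]\le\E[(T-t)_+]\qquad(t\ge0).
\]
Both variables have mean $\tau$, so the convex order follows. Equation~\eqref{cv} follows from $\var[T]=2\pi D/\Omega^3$.

{\em Part (c).}
Direct each link from a cell to its input. In a single chain, the leader is never behind the follower and cannot move back. Hence $\epsilon=+1$ and $\mu_i(t)=1$.

Otherwise, take a breadth-first tree from $i$ on the cells reachable from $i$. Suppose that every link among these cells belongs to the tree. Then every leaf is a cell without inputs. By (A3) there is at most one such cell, so the tree is a single chain, contrary to assumption.

There is therefore a link $k\to l$ outside the tree. We have $k\ne i$, because all links from $i$ are tree links. The tree path to $l$ avoids $k$, because the depth of $l$ exceeds that of $k$ by at most one and $k$ is not the parent of $l$. For any positive head start, the following sequence has positive probability: the leader reaches $k$ before time $0$ and waits; the follower takes the tree path to $l$; the leader jumps to $l$. This gives $\epsilon=-1$, so $\mu_i(t)<1$ by \EQ\eqref{variance}. \qed

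\subsection*{Proof of Theorem~\ref{thm:reciprocal}}
When the lineages occupy distinct cells $k$ and $l$, meetings of the two signs occur at rates $w_{kl}$ and $w_{lk}$. By \EQ\eqref{reciprocal}, meetings by jumps contribute at most $\eta D$ to $S$. Equation~\eqref{variance} and stationarity then give
\begin{equation}
 \mu_i(t)\le\eta+\frac1t\int_0^t\E\bigl[p_i^{(i,0)}(-s)\bigr]\,ds .
 \label{occupation}
\end{equation}

Let $\lambda=1/t_*$, and define
\[
 h_j(u)=\int_0^\infty e^{-\lambda s}p_i^{(j,u)}(u-s)\,ds .
\]
The vector $h$ is bounded and stationary. It satisfies $\dot h=Qh-\lambda h+e_i$, where $e_i$ is the $i$th unit vector. Summing over unordered pairs of cells, we have
\begin{align*}
 -h\cdot Qh&=\sum_{\{j,k\}}(h_j-h_k)(w_{jk}h_j-w_{kj}h_k)\\
 &\ge\frac12\sum_{\{j,k\}}\bar w_{jk}\bigl[(h_j-h_k)^2-\eta^2(h_j+h_k)^2\bigr]
 \ge\frac12\,h\cdot Lh-\eta^2R\,|h|^2 .
\end{align*}
Since $\E[h\cdot\dot h]=0$ and $\eta^2R\le\lambda/2$, it follows that $\E[h\cdot(\lambda+L)h]\le2\E[h_i]$.

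Let $\Gamma=\max_j[(\lambda+L)^{-1}]_{jj}$. The Cauchy--Schwarz inequality gives $\max_jh_j^2\le\Gamma\,h\cdot(\lambda+L)h$. Hence $(\E[\max_jh_j])^2\le2\Gamma\,\E[\max_jh_j]$, that is, $\E[\max_jh_j]\le2\Gamma$.

By the Markov property, a lineage therefore spends an expected time of at most $2e\Gamma$ in cell $i$ during any window of length $t_*$. At most $2t/t_*$ such windows cover the integral in \EQ\eqref{occupation}, so $\mu_i(t)\le\eta+4e\lambda\Gamma$. Finally, the inequality $1/(1+x)\le(1-e^{-x})/x$ gives $\lambda\Gamma\le\max_j\mu_j^{\rm lin}(t_*)$, and $4e<11$. \qed

\subsection*{Proof of Theorem~\ref{thm:ring}}
In this section, constants depend only on $\theta$ and $\Lambda$.

{\em Motion of one lineage.}
Let $n_s$ be the signed displacement of a lineage after time $s$. Its expected number of jumps is at most $(\Lambda+1)\kappa s$. Set $z=(1+\theta)/2$ and $c_1=(1-z)(1-\theta/z)>0$. Then $z^{n_s}e^{c_1\kappa s}$ is a supermartingale. For any rates within the bounds of \EQ\eqref{ring}, we obtain
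\begin{equation}
 \mathbf P(n_s\le r)\le z^{-r}e^{-c_1\kappa s}.
 \label{ballistic}
\end{equation}

{\em Meeting of two lineages.}
Place two lineages at $k<l<k+N$ at time $0$. Let $q(k,l)$ be the conditional probability that their gap reaches $N$ before $0$.

To compute its mean, start coalescing lineages from all cells. They cannot cross, and eventually exactly one of the $N$ gaps between neighbors equals $N$ while the others vanish. Thus $q(k,l)$ is the probability that the surviving gap lies between $k$ and $l$. It increases with the interval $[k,l]$, and rotation invariance gives $\E[q(k,l)]=(l-k)/N$.

When the gap equals $1$, the rear lineage closes it at rate at least $\kappa$, and the front lineage closes it at rate at most $\theta\kappa$. Consequently,
\begin{equation}
 \mathbf P(\mbox{rear arrives last})-\mathbf P(\mbox{front arrives last})
 \ge\beta(1-q)-q\ge\beta-2q .
 \label{bias}
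\end{equation}

{\em Proof of \EQ\eqref{floor}.}
Let both lineages be born in cell $0$. For $C'\le\kappa t\le cN$, \EQ\eqref{ballistic} and the bound on the number of jumps show that the leader lies in $[1,\beta N/16]$ at time $0$ with conditional probability at least $1-\beta/8$. The follower is then the rear lineage. By \EQ\eqref{bias},
\[
 \E[S(t)]/D\ge\beta-2\c(\beta/16)-2(\beta/8)\ge\beta/2 .
\]
Integrating \EQ\eqref{variance} from $C'/\kappa$ to $t$ gives $\mu_0(t)\ge\beta/4$ for $2C'\le\kappa t\le cN$.

{\em Lower bound in \EQ\eqref{rough}.}
Let $1\le r\le\beta N/16$. Let the leader be born in cell $0$ and the follower in cell $r$. For $t\le t_0=\beta r/[8(\Lambda+1)\kappa]$, the leader lies in $(-r,r)$ at time $0$ with conditional probability at least $1-\beta/8$. It is then the rear lineage. By \EQ\eqref{bias},
\[
 \E[S(t)]/D\le-\beta+4r/N+\beta/4\le-\beta/2 .
\]
Since $\var[Y(t_0)]\ge0$, \EQ\eqref{variance} gives
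\[
 \var[\phi_0-\phi_r]=\var[Y(0)]\ge\beta Dt_0/2 .
\]

{\em Upper bound in \EQ\eqref{rough}.}
Replace cell $r$ by a noiseless cell of frequency $\Omega$ without inputs, and keep the noise of all other cells. The new network satisfies (A1)--(A3). Let $\tilde\phi$ be its stationary solution, normalized by $\tilde\phi_r(s)=\phi_r(0)+\Omega s$.

Let $H$ be the time that a lineage born in cell $0$ needs to reach cell $r$. By \EQ\eqref{ballistic}, there is $t_1=Cr/\kappa$ such that $\mathbf P(H>nt_1)\le2^{-n}$ for all $n\ge0$, whatever the admissible rates. Equation~\eqref{gradient} and the Poincar\'e inequality give
\begin{equation}
 \var[\tilde\phi_0(0)-\tilde\phi_r(0)]\le D\,\E[H]\le2Dt_1 .
 \label{pinned}
\end{equation}

Away from cell $r$, the difference $y=\phi-\tilde\phi$ solves $\dot y=\hat Qy$, with averaged rates that obey the same bounds. Its boundary value is $y_r(s)=\phi_r(s)-\phi_r(0)-\Omega s$, and $\|y_j(-s)\|_2=O(\sqrt s)$ for every $j$ as $s\to\infty$. Therefore $y_0(0)=\mathbf E[y_r(-H)]$, where the lineage uses the rates of $\hat Q$. By \EQ\eqref{maximal},
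\[
 \|y_0(0)\|_2\le\sum_{n\ge0}2^{-n}\Bigl\|\sup_{0\le s\le(n+1)t_1}|y_r(-s)|\Bigr\|_2\le C\sqrt{Dt_1}.
\]
Since $\phi_0(0)-\phi_r(0)=\tilde\phi_0(0)-\tilde\phi_r(0)+y_0(0)$, this estimate and \EQ\eqref{pinned} prove the upper bound. \qed

\end{document}
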